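\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{The limit laws of subcritical INAR$(\infty)$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all nondegenerate limit laws of centered and normalized partial sums of INAR$(\infty)$ processes, assuming only that the immigration has finite mean and that the total offspring mean is less than one. For the stationary process, they are the stable laws of index in $[1,2]$ with no negative jumps. For the process started from an empty history, they form a larger class of self-decomposable laws, described by a convexity condition. This class contains the exponentially tempered stable laws of index in $[1,2)$ with no negative jumps, and the Gumbel law. For the empty history, we also give a necessary and sufficient condition for convergence, and identify the limit laws compatible with each polynomial decay exponent of the memory.
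\end{abstract}

\section{Introduction}

Integer-valued autoregressive (INAR) processes are standard models for time series of counts. The first-order model goes back to \cite{McK,AA}, and the model of order $p$ with independent offspring to \cite{DL}. \cite{Kir} introduces the model of infinite order with Poisson offspring, and shows that it is a discrete-time counterpart of the Hawkes process.

Partial sums of these processes have been widely studied in the subcritical regime. \cite{Pakes} proves a central limit theorem (CLT) for branching processes with immigration. \cite{BDHM} and \cite{Wang} do so for Hawkes processes in continuous and discrete time, and \cite{HX} finds the sharp condition on the Hawkes kernel under which the centering can be taken linear. Under regular variation, stable limits are obtained in \cite{BKP} for branching processes with immigration and in \cite{RZ} for random coefficient INAR(1) processes. \cite{BWZ} gives sufficient conditions for normal and stable limits of marked Poisson cluster processes. There the parts of clusters that cross the ends of the observation window are required to be negligible. Other limits appear at or near criticality \cite{HX,WCHW}, which we do not consider.

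An INAR$(\infty)$ process with general offspring laws satisfies
\begin{equation}\label{model}
X_n=\varepsilon_n+\sum_{k=1}^{\infty}\sum_{l=1}^{X_{n-k}}\xi_l^{(n,k)}.
\end{equation}
Here the variables $\varepsilon_n$ and $\xi_l^{(n,k)}$ are mutually independent copies of $\{0,1,2,\ldots\}$-valued variables $\varepsilon$ and $\xi_k$. We write
\[
\alpha_0=\E[\varepsilon],\qquad \alpha_k=\E[\xi_k],\qquad m=\sum_{k\ge1}\alpha_k,\qquad \mu=\frac{\alpha_0}{1-m},
\]
and assume $0<\alpha_0<\infty$ and $m<1$. Thus $\varepsilon_t$ immigrants arrive at time $t$, each individual present at time $t$ has an independent copy of $\xi_k$ children at time $t+k$, and $X_t$ counts the individuals at time $t$. Immigration at times $t\ge1$ gives the process $(X_t)$ with \emph{empty history}. Immigration at all $t\in\mathbb Z$ gives the \emph{stationary} process $(X_t^*)$, which has mean $\mu$. Put
\[
S_n=X_1+\cdots+X_n,\qquad S_n^*=X_1^*+\cdots+X_n^*.
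\]

\cite{Yao} studies the law of large numbers, the CLT, and large and moderate deviations for $S_n$. The CLT there assumes $\Var[\varepsilon]<\infty$, $\sum_k\Var[\xi_k]<\infty$, and $\alpha_k=O(k^{-a})$ for some $a>3/2$. For Poisson or Bernoulli offspring, the second condition follows from $m<1$. In the model of \cite{Yao}, however, each lag has its own offspring law, and $\sum_k\Var[\xi_k]$ can diverge even when every $\xi_k$ is bounded. This suggests a question: \emph{which laws can be limits of $(S_n-b_n)/a_n$ when only the first moments are controlled?}

We answer this question completely, and the answer depends on the initial condition. The stationary sums have only stable limits (Theorem~\ref{thm:stat}). With empty history, the limits are exactly the nondegenerate infinitely divisible laws whose L\'evy measure has the form
\[
K(1/x)\,\frac{dx}{x},\quad x>0,\qquad K\ge0\text{ convex},\quad K(0)=0
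\]
(Theorem~\ref{thm:class}). The reason is that only about $\mu(n-k)$ copies of $\xi_k$ have been drawn by time $n$, and this number is convex in $n$. We also determine how slowly the memory must decay for a given law to appear. The exponent $3/2$ in \cite{Yao} turns out to be the threshold for non-stable limits. No regular variation is assumed, either of the model or of $a_n$. To our knowledge, non-stable limits have not previously been found for a fixed subcritical INAR process.

Our starting point is the product formula for the Laplace transform in \cite{Yao}. We use it only at negative arguments, so no exponential moments are needed. For triangular arrays of independent variables, it is known that truncating or tempering heavy tails produces normal and tempered stable limits \cite{CS,CM}. Here a similar effect is produced by the empty history of a single model.

Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves them, with three technical lemmas collected at the end.

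\section{Main Results}\label{sec:main}

We first fix some terminology, for which we refer to \cite{Sato}.

\textbf{Limit laws.} A \emph{limit law} of $(S_n)$ is a nondegenerate law to which $(S_n-b_n)/a_n$ converges, along the full sequence, for some constants $a_n>0$ and $b_n\in\mathbb R$. Limit laws of $(S_n^*)$ are defined in the same way.

\textbf{Canonical measures.} Consider an infinitely divisible law with Gaussian variance $\sigma^2$ and L\'evy measure $\nu$ concentrated on $(0,\infty)$. Its \emph{canonical measure} is the finite measure $G=\sigma^2\delta_0+(y^2\wedge1)\nu(dy)$ on $[0,\infty)$. The law determines $G$, and $G$ determines the law up to translation.

\textbf{The classes $\cS$ and $\cC_H$.} Let $\cS$ consist of the nondegenerate normal laws and the stable laws with L\'evy measure $Cx^{-1-\beta}dx$ on $(0,\infty)$, where $C>0$ and $1\le\beta<2$. For $H\in[\frac12,1]$, let $\cC_H$ consist of the nondegenerate infinitely divisible laws, with arbitrary Gaussian part, whose L\'evy measure is
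\begin{equation}\label{classH}
\nu(dx)=K(x^{-1/H})\,\frac{dx}{x}\quad\text{on }(0,\infty),\qquad K:[0,\infty)\to[0,\infty)\text{ convex},\quad K(0)=0.
\end{equation}
Such a $K$ is nondecreasing, so these laws are self-decomposable. The classes increase with $H$, since $K(y^s)$ is convex for $s\ge1$. A nonzero $K$ grows at least linearly, so $\cC_{1/2}$ contains only normal laws. The stable laws in $\cC_1$ are exactly those in $\cS$. For $H>\frac12$, \eqref{classH} says that the background driving L\'evy process is $(1/H)$-selfdecomposable, a notion discussed with its history in \cite{MU}; we will not use this.

We measure the memory by $r(n)=\sum_{k\ge n}\alpha_k$, $n\ge1$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] $0<\E[\varepsilon]<\infty$ and $m<1$;
\item[(b$_H$)] $r(n)=O(n^{H-1+\eta})$ for every $\eta>0$.
\end{itemize}
\end{assumption}

Part (a) is assumed throughout. Part (b$_H$) is assumed only where stated, and (b$_1$) always holds.

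\subsection{Convergence criterion for INAR$(\infty)$ processes}

Let $P_0$ and $P_k$ be the restrictions to $(0,\infty)$ of the laws of $\varepsilon$ and $\xi_k$. Define
\begin{equation}\label{measures}
\pi_t=P_0+\mu\sum_{1\le k<t}P_k,\qquad \pi=\pi_\infty,\qquad
\nu_n=\sum_{t=1}^n\pi_t=nP_0+\mu\sum_{k=1}^{n-1}(n-k)P_k.
\end{equation}
Note that $\int x\,\pi(dx)=\mu$. For $a>0$, let $G_{n,a}$ be the measure on $[0,\infty)$ given by
\[
\int f\,dG_{n,a}=\int f(x/a)\,\big((x/a)^2\wedge1\big)\,\nu_n(dx).
\]
Finally, let $V=\Var[\varepsilon]+\mu\sum_{k\ge1}\Var[\xi_k]$. Then $V=\infty$ if and only if $\int x^2\pi(dx)=\infty$.

\begin{theorem}\label{thm:crit}
Suppose Assumption~\ref{ass}(a) holds.
\begin{itemize}
\item[(i)] If $V<\infty$, then $(S_n-\E[S_n])/\sqrt n\to N\big(0,V/(1-m)^2\big)$ in distribution.
\item[(ii)] Let $V=\infty$ and $a_n>0$. Then $(1-m)(S_n-b_n)/a_n$ converges in distribution for some constants $b_n$ if and only if $G_{n,a_n}$ converges weakly on $[0,\infty)$ to a finite measure $G$. In that case $a_n/\sqrt n\to\infty$, and the limit is infinitely divisible with canonical measure $G$.
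\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:clt}
Under Assumption~\ref{ass}(a), $(S_n-n\mu)/\sqrt n$ converges to a centered, possibly degenerate, normal law if and only if $V<\infty$ and $r(n)=o(n^{-1/2})$.
\end{corollary}

\begin{remark}
Corollary~\ref{cor:clt} gives the exact range of validity of the CLT in \cite{Yao}. For the discrete-time Hawkes process, where $\varepsilon$ and all $\xi_k$ are Poisson, we have $V=\mu$. The condition on $r$ is then the discrete analogue of the one in \cite{HX}.
\end{remark}

\subsection{Limit laws for INAR$(\infty)$ processes with empty history}

\begin{theorem}\label{thm:class}
Let $H\in[\frac12,1]$. As the model ranges over all those satisfying Assumption~\ref{ass}(a) and (b$_H$), the limit laws of $(S_n)$ form exactly the set $\cS\cup\cC_H$. In particular, under (a) alone they form exactly $\cC_1$. Every law in $\cC_H$ is attained by a model satisfying (a) and (b$_H$) in which $\varepsilon$ is Bernoulli and each $\xi_k$ is bounded.
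\end{theorem}

The first consequence concerns short memory, and the second concerns some familiar laws.

\begin{corollary}\label{cor:short}
If Assumption~\ref{ass}(a) holds and $\sup_n n^{3/2}\E[\xi_n]<\infty$, then every limit law of $(S_n)$ is stable. This covers all subcritical INAR$(p)$ processes with integrable immigration. For every $\delta<\frac12$, there is a model satisfying (a) and $r(n)=O(n^{-\delta})$ with a non-stable limit law.
\end{corollary}

\begin{corollary}\label{cor:laws}
Consider models with empty history satisfying Assumption~\ref{ass}(a).
\begin{itemize}
\item[(i)] Let $0<\beta<2$ and $H\in[\frac12,1]$. The tempered stable law with L\'evy measure $x^{-1-\beta}e^{-x}dx$ on $(0,\infty)$ is a limit law of some model satisfying (b$_H$) if and only if $\beta H\ge1$.
\item[(ii)] The Gumbel law, with distribution function $\exp(-e^{-x})$, is a limit law of some model, but of none with $r(n)=O(n^{-\delta})$ for some $\delta>0$.
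\item[(iii)] Gamma and Poisson laws are never limit laws.
\end{itemize}
\end{corollary}

\subsection{Limit laws for stationary INAR$(\infty)$ processes}

\begin{theorem}\label{thm:stat}
As the model ranges over all those satisfying Assumption~\ref{ass}(a), the limit laws of $(S_n^*)$ form exactly the set $\cS$.
\end{theorem}

In the following family, the initial condition can change both the limit and the order of the fluctuations.

\begin{corollary}\label{cor:example}
Let $\tau>0$, $1+\tau<p<1+2\tau$, and $\beta=(p-1)/\tau\in(1,2)$. Let $\varepsilon$ be Poisson with positive mean, and let
\[
\Pb(\xi_k=\lceil k^\tau\rceil)=\theta k^{-p}=1-\Pb(\xi_k=0),
\]
with $\theta>0$ so small that $m<1$. After suitable centering, $(1-m)S_n^*/n^{1/\beta}$ converges to a $\beta$-stable law, and the following hold.
\begin{itemize}
\item[(i)] If $p>2$, then $(1-m)S_n/n^{1/\beta}$ converges to the same law.
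\item[(ii)] If $p=2$, then $(1-m)S_n/n^{1/\beta}$ converges to a law with no Gaussian part and L\'evy measure $\mu\theta\beta\,(x^{-\beta}-1)\,dx/x$ on $(0,1)$.
\item[(iii)] If $p<2$, then $S_n/n^{1+\tau-p/2}$ converges to a nondegenerate normal law, and $1+\tau-p/2<1/\beta$.
\end{itemize}
\end{corollary}

\section{Proof of Main Results}\label{sec:proofs}

The letter $C$ denotes a positive constant that may change from line to line. Let $G^*_{n,a}$ be defined like $G_{n,a}$, with $n\pi$ in place of $\nu_n$, and put
\[
Q_n(a)=G_{n,a}([0,\infty)),\qquad q(a)=\int\big((x/a)^2\wedge1\big)\,\pi(dx).
\]
Since $y^2\wedge1\le y$, we have
\begin{equation}\label{compare}
Q_n(a)\le\frac{n\mu}{a},\qquad G^*_{n,a}\ge G_{n,a},\qquad (G^*_{n,a}-G_{n,a})([0,\infty))\le\frac{\mu}{a}\sum_{t=1}^n r(t).
\end{equation}

Let $\psi_0=1$, $\psi_j=\sum_{k=1}^j\alpha_k\psi_{j-k}$, and $y_j=\psi_0+\cdots+\psi_{j-1}$. Then $y_j=1+\sum_{k=1}^{j-1}\alpha_ky_{j-k}$ and $1\le y_j\uparrow1/(1-m)$, and $\E[X_j]=\alpha_0y_j\le\mu$. Solving the linear recursion shows that
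\begin{equation}\label{linear}
z_j=e_j+\sum_{k=1}^{j-1}\alpha_kz_{j-k}\ \ (j\ge1)
\quad\Longrightarrow\quad
\sum_{j=1}^Tz_j=\sum_{j=1}^Ty_{T+1-j}\,e_j.
\end{equation}

\subsection{Proof of the convergence criterion}

Put $\xi_0=\varepsilon$ and $L_k(s)=-\log\E[e^{-s\xi_k}]$ for $k\ge0$, $s\ge0$. Each $L_k$ is nondecreasing and concave, with $L_k(0)=0$ and $L_k'(0+)=\alpha_k$.

Fix $n$. Consider an individual at time $n+1-j$, where $j\ge1$, and count the members of its family, itself included, that live at times $1,\ldots,n$. Let $e^{-h_j(u)}$ be the Laplace transform of this count at $u>0$. Conditioning on the children gives
\begin{equation}\label{hrec}
h_j(u)=u\,1_{\{j\le n\}}+\sum_{k=1}^{j-1}L_k(h_{j-k}(u)).
\end{equation}
The families of different immigrants are independent, so
\begin{equation}\label{product}
-\log\E[e^{-uS_n}]=\sum_{j=1}^nL_0(h_j(u)),\qquad -\log\E[e^{-uS_n^*}]=\sum_{j=1}^\infty L_0(h_j(u)).
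\end{equation}
The first identity is the product formula of \cite{Yao}.

The mean is not always a valid centering, so we center by the Laplace transform itself. For $a>0$ and $c>1$, set $u=(1-m)/a$, $h_j=h_j(u)$, and
\[
W_{n,a}=uS_n+\log\E[e^{-uS_n}],\qquad \Lambda_{n,a}(c)=\log\E[e^{-cW_{n,a}}].
\]
Define $W^*_{n,a}$ and $\Lambda^*_{n,a}$ likewise from $S_n^*$. With this centering, everything can be expressed through the functions $B_k(s)=cL_k(s)-L_k(cs)$, which are nonnegative by concavity. Put
\[
B^{[t]}=B_0+\mu\sum_{1\le k<t}B_k,\qquad R_T=\sum_{j=1}^TB^{[T+1-j]}(h_j),\qquad R_\infty=\sum_{j=1}^\infty B^{[\infty]}(h_j).
\]
By Lemma~\ref{lem:sandwich}, for every $c>1$ and $\eta\in(0,1)$ there are $J$ and $a_*$ such that, for $n>2J$ and $a\ge a_*$,
\begin{gather}
0\le h_j\le\frac1a\ \ (j\ge1),\qquad \sum_{j\ge1}h_j\le\frac na,\qquad h_j\ge\frac{1-\eta}{a}\ \ (J<j\le n),\label{hbounds}\\
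(1-\eta)R_{n-J}\le\Lambda_{n,a}(c)\le R_n,\qquad (1-\eta)R_\infty\le\Lambda^*_{n,a}(c)\le R_\infty.\label{sandwich}
\end{gather}

Next, let
\[
g_c(y)=e^{-cy}-1+c(1-e^{-y}),\qquad \tilde g_c(y)=\frac{g_c(y)}{y^2\wedge1}.
\]
With $\tilde g_c(0)=c(c-1)/2$ and $\tilde g_c(\infty)=c-1$, the function $\tilde g_c$ is continuous and positive on $[0,\infty]$. We have $0\le g_c'\le c$, and $g_c'(y)/y=c\int_1^ce^{-sy}ds$ is decreasing. Hence
\begin{equation}\label{gprop}
t^2g_c(y)\le g_c(ty)\le g_c(y)\le cy,\qquad 0\le t\le1,\ y\ge0.
\end{equation}

\begin{proposition}\label{prop}
Fix $c>1$, and let $n\to\infty$ and $a\to\infty$ along arbitrary sequences.
\begin{itemize}
\item[(i)] If $V=\infty$, then $\Lambda_{n,a}(c)=(1+o(1))\int\tilde g_c\,dG_{n,a}+o(1)$.
\item[(ii)] If $V=\infty$ and $\sup_{x\ge a}xq(x)=O(aq(a))$, then $\Lambda^*_{n,a}(c)=(1+o(1))\int\tilde g_c\,dG^*_{n,a}$.
\item[(iii)] If $V<\infty$ and $a=\sqrt n$, then $\Lambda_{n,a}(c)$ and $\Lambda^*_{n,a}(c)$ tend to $c(c-1)V/2$.
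\end{itemize}
\end{proposition}

\begin{proof}
Let $z_k(s)=\E[1-e^{-s\xi_k}]\le\alpha_ks$. For small $s$, uniformly in $k$, we have $0\le L_k(s)-z_k(s)\le\alpha_k^2s^2$. Also $cz_k(s)-z_k(cs)=\int g_c(sx)P_k(dx)$. Therefore, for small $s$ and all $t\le\infty$,
\begin{equation}\label{Bapprox}
\Big|B_k(s)-\int g_c(sx)P_k(dx)\Big|\le C\alpha_k^2s^2,\qquad
\Big|B^{[t]}(s)-\int g_c(sx)\pi_t(dx)\Big|\le Cs^2.
\end{equation}
By \eqref{hbounds}, $\sum_jh_j^2\le n/a^2$. If $V=\infty$, monotone convergence gives
\begin{equation}\label{infvar}
a^2q(a)\ge\frac{a^2}{n}Q_n(a)\ge\frac12\int(x^2\wedge a^2)\,\pi_{\lceil n/2\rceil}(dx)\longrightarrow\infty.
\end{equation}

(i) Write $I_l=\int g_c(x/a)\nu_l(dx)$, so that $I_n=\int\tilde g_c\,dG_{n,a}$. From \eqref{hbounds}, \eqref{gprop} and \eqref{Bapprox},
\[
R_n\le I_n+Cn/a^2,\qquad R_{n-J}\ge(1-\eta)^2I_{n-2J}-Cn/a^2,
\]
where the lower bound uses only the terms $J<j\le n-J$. Moreover $I_n-I_{n-2J}\le2Jc\mu/a\to0$, and $n/a^2=o(I_n)$ by \eqref{infvar}. Since $\eta$ is arbitrary, \eqref{sandwich} gives (i).

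(ii) Write $I^*=n\int g_c(x/a)\pi(dx)$, which is of exact order $nq(a)$. By \eqref{Bapprox} and \eqref{infvar},
\[
R_\infty=\sum_{j\ge1}\int g_c(h_jx)\pi(dx)+o(I^*).
\]
The terms $j\le n$ contribute between $(1-\eta)^2(1-J/n)I^*$ and $I^*$. By \eqref{hbounds}, $\sum_{j>n}h_j\le(\eta n+J)/a$. When $h_j>0$ we have $1/h_j\ge a$, so the hypothesis gives $q(1/h_j)\le Ch_j\,aq(a)$. The terms $j>n$ thus contribute at most $C(\eta+J/n)I^*$, with $C$ independent of $\eta$. This proves (ii).

(iii) As $s\downarrow0$, $B_k(s)/s^2\to c(c-1)\Var[\xi_k]/2$. By \eqref{Bapprox}, $B_k(s)/s^2\le C\E[\xi_k^2]$, which is summable. Hence $B^{[t]}(s)/s^2\to c(c-1)V_t/2$ uniformly in $t$, where $V_t=\Var[\varepsilon]+\mu\sum_{1\le k<t}\Var[\xi_k]\uparrow V$. By \eqref{hbounds},
\[
\limsup R_\infty\le\tfrac12c(c-1)V,\qquad \liminf R_{n-J}\ge\tfrac12(1-\eta)^2c(c-1)V.
\]
Since $R_{n-J}\le R_n\le R_\infty$, \eqref{sandwich} gives (iii).
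\end{proof}

Lemma~\ref{lem:cont} attaches a $(-\infty,\infty]$-valued variable $W_G$ to each finite measure $G$ on the compact space $[0,\infty]$. Together with Proposition~\ref{prop}(i), it shows the following. If $V=\infty$ and $n,a\to\infty$, then
\begin{equation}\label{transfer}
G_{n,a}\to G\text{ weakly on }[0,\infty]\quad\Longrightarrow\quad W_{n,a}\to W_G\text{ in distribution on }(-\infty,\infty].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
(i) By Proposition~\ref{prop}(iii) and Lemma~\ref{lem:cont}, $W_{n,\sqrt n}$ converges to a normal law of variance $V$. The martingale differences $\zeta_t=X_t-\E[X_t\mid X_1,\ldots,X_{t-1}]$ satisfy
\[
\E[\zeta_t^2]=\Var[\varepsilon]+\sum_{k=1}^{t-1}\Var[\xi_k]\,\E[X_{t-k}]\le V.
\]
By \eqref{linear}, $S_n-\E[S_n]=\sum_{t\le n}y_{n+1-t}\zeta_t$, so $\Var[W_{n,\sqrt n}]\le V$. A tight sequence with bounded variances is uniformly integrable. Hence the means converge, and we may subtract them.

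(ii) We have
\begin{equation}\label{Qlower}
Q_n(a)\ge n\,\Pb(\varepsilon>0)\,(a^{-2}\wedge1).
\end{equation}
If $G_{n,a_n}\to G$, then \eqref{Qlower} gives $a_n\to\infty$, and \eqref{infvar} gives $a_n^2/n\to\infty$. Convergence in distribution follows from \eqref{transfer}.

Conversely, suppose that $Z_n=(1-m)(S_n-b_n)/a_n$ converges in distribution to $Z$. The function $Q_n$ is continuous and vanishes at infinity. By \eqref{Qlower}, for large $n$ there is $\bar a_n$ with $Q_n(\bar a_n)=1$, and $\bar a_n\to\infty$.

Suppose that $a_n/\bar a_n\to0$ along a subsequence. Along it, $W_{n,\bar a_n}$ is a deterministic sequence plus a term tending to zero in probability, so any limit in distribution is constant. Along a further subsequence, $G_{n,\bar a_n}$ converges to a probability measure $G$ on $[0,\infty]$. Since $W_G$ is not constant, this contradicts \eqref{transfer}. Hence $\bar a_n=O(a_n)$. It follows that $a_n\to\infty$ and that $Q_n(a_n)$ is bounded.

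Now let $G$ be any subsequential limit of $G_{n,a_n}$ on $[0,\infty]$. Write $W_{n,a_n}=Z_n+d_n$ with $d_n$ deterministic, and pass to a further subsequence with $d_n\to d\in[-\infty,\infty]$. As $W_G$ is finite with positive probability, \eqref{transfer} forces $d$ to be finite, and $W_G$ has the law of $Z+d$. So $G(\{\infty\})=0$, and $G$ is the canonical measure of $Z$. All subsequential limits thus coincide and give no mass to $\infty$. This is weak convergence on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
If $V=\infty$, Theorem~\ref{thm:crit}(ii) excludes the normalization $\sqrt n$. If $V<\infty$, part (i) reduces the claim to deciding when $n\mu-\E[S_n]=o(\sqrt n)$. We have
\[
\mu-\E[X_t]=\mu r(t)+\sum_{k=1}^{t-1}\alpha_k(\mu-\E[X_{t-k}]).
\]
By \eqref{linear}, $n\mu-\E[S_n]$ lies between $\mu\sum_{t\le n}r(t)$ and $\frac{\mu}{1-m}\sum_{t\le n}r(t)$. As $r$ is nonincreasing, this sum is $o(\sqrt n)$ if and only if $r(n)=o(n^{-1/2})$.
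\end{proof}

\subsection{Proof of the classification for empty history}

\begin{proof}[Proof of Theorem~\ref{thm:class}: every limit law lies in $\cS\cup\cC_H$]
Suppose that $(1-m)(S_n-b_n)/a_n$ converges to a nondegenerate $Z$. Then $V>0$, since otherwise $S_n$ is deterministic. If $V<\infty$, then $Z$ is normal by Theorem~\ref{thm:crit}(i) and convergence of types. So let $V=\infty$. Then $a_n\to\infty$ and $G_{n,a_n}\to G\ne0$. Let $\nu$ be the L\'evy measure of $Z$.

\emph{Step 1: the normalization.} We claim that
\begin{equation}\label{anprop}
a_n=O(n),\qquad a_{n+1}/a_n\to1,\qquad \max_{l\le n}a_l=O(a_n).
\end{equation}
The first assertion follows from \eqref{compare} and $G\ne0$. The second follows from convergence of types, because $\E[X_{n+1}]/a_n\to0$. If the third fails, there are $l\le n$, both tending to infinity, with $a_l/a_n\to\infty$. For every $M\ge1$,
\[
Q_l(a_l)\le Q_n(a_l)\le(Ma_n/a_l)^2Q_n(a_n)+G_{n,a_n}((M,\infty)).
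\]
Tightness then gives $Q_l(a_l)\to0$, contradicting $G\ne0$.

\emph{Step 2: if $\liminf\log a_n/\log n\le H$, the law of $Z$ is in $\cC_H$.} Fix $\rho>1$, and put
\[
N_i=\min\{n:a_n\ge\rho^{Hi}\},\qquad \Delta_i=N_{i+1}-N_i.
\]
By \eqref{anprop}, $a_{N_i}\sim\rho^{Hi}$, so $\Delta_i>0$ for large $i$. We claim that
\begin{equation}\label{gaps}
\limsup_{i\to\infty}\Delta_{i+1}/\Delta_i\ge\rho.
\end{equation}
Otherwise $N_i=O(\rho_1^i)$ for some $\rho_1\in(1,\rho)$. For $N_i\le n<N_{i+1}$, \eqref{anprop} gives $a_n\ge\rho^{Hi}/C$. Then $\liminf\log a_n/\log n\ge H\log\rho/\log\rho_1>H$, a contradiction.

Let $f\ge0$ be continuous with compact support in $(0,\infty)$. Fix $t>0$, and put
\[
\Phi_f(t)=\int f(t^Hx)\,\nu(dx),\qquad A_i(n)=\int f(t^H\rho^{-Hi}x)\,\nu_n(dx).
\]
Since $G_{n,a_n}\to G$, we have $A_i(N_{i+l})\to\Phi_f(t\rho^l)$ for $l=0,1,2$. The measures $\nu_n-\nu_{n-1}=\pi_n$ increase with $n$. So $A_i$ is nondecreasing and convex in $n$, and
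\[
A_i(N_{i+2})-A_i(N_{i+1})\ge\frac{\Delta_{i+1}}{\Delta_i}\big(A_i(N_{i+1})-A_i(N_i)\big)\ge0.
\]
Letting $i\to\infty$ along a subsequence realizing the upper limit in \eqref{gaps}, we obtain
\begin{equation}\label{threepoint}
\Phi_f(t\rho^2)-\Phi_f(t\rho)\ge\rho\big(\Phi_f(t\rho)-\Phi_f(t)\big),\qquad t>0,\ \rho>1.
\end{equation}
By Lemma~\ref{lem:convex}, $\nu$ has the form \eqref{classH}.

This step did not use (b$_H$). Since $a_n=O(n)$, it always applies with $H=1$, so the law of $Z$ is always in $\cC_1$.

\emph{Step 3: if $\liminf\log a_n/\log n>H$, the law of $Z$ is in $\cS$.} By (b$_H$), $\sum_{t\le n}r(t)=o(a_n)$. So $G^*_{n,a_n}\to G$ by \eqref{compare}. Let $U_n$ be a sum of $n$ i.i.d.\ compound Poisson variables with L\'evy measure $\pi$. Then $U_n/a_n$ has canonical measure $G^*_{n,a_n}$. By Lemma~\ref{lem:cont}, it converges to $Z$ after centering. Hence $Z$ is stable. Its law is in $\cC_1$, and therefore in $\cS$.
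\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}: every law in $\cS\cup\cC_H$ occurs]
The laws in $\cS$ occur with all $\xi_k=0$, by the classical theory of i.i.d.\ sums. For the normal law take $\varepsilon$ Bernoulli. For index $\beta\in[1,2)$ take $\Pb(\varepsilon>x)\sim x^{-\beta}(\log x)^{-2}$, which gives a finite mean. This also settles $H=\frac12$.

Now let $H>\frac12$ and $\beta=1/H\in[1,2)$. Take a law in $\cC_H$ with Gaussian variance $\sigma^2$, L\'evy measure $\nu$ and function $K$. Put $\kappa(x)=K(x^{-\beta})$. This function is nonincreasing, and $\int_0^1x\kappa(x)dx<\infty$.

\emph{Step 1: the model.} Let $K'$ be the right derivative of $K$, and let $w(x)=x^{-\beta}(\log x)^{-2}$. Choose a continuous, nondecreasing, slowly varying function $Y$ tending to infinity, and put
\[
\gamma(x)=2(2H-1)\sigma^2Y(x)^{2H-1},\qquad M(x)=K'(Y(x))+\gamma(x).
\]
We take $Y$ to grow so slowly that $Y(x)\le\log x$ and $M(x)\le\sqrt{\log x}$ for large $x$. For instance, set $Y(z_i)=i$ along a sufficiently sparse sequence with $z_{i+1}\ge2z_i$, and interpolate linearly. Fix an integer $j_0\ge3$ such that these bounds, and also $1\le Y(x)\le1/w(x)$, hold for $x\ge j_0$, and such that $\sum_{j\ge j_0}M(j)w(j)<1$.

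For $j\ge j_0$, define $K_j=K_j^\flat+K_j^\sharp$ by
\[
K_j^\flat(y)=\int_0^yK'(z\wedge Y(j))\,1_{\{z>1/Y(j)\}}\,dz,\qquad K_j^\sharp(y)=\gamma(j)\,(y-Y(j))_+.
\]
The first part will produce $\nu$, and the second the Gaussian component. The function $K_j$ is convex, vanishes on $[0,1/Y(j)]$, and is affine with slope $M(j)$ on $[Y(j),\infty)$. Also $K_j^\flat\le K$, and $K_j^\flat\to K$ locally uniformly as $j\to\infty$. For $k\ge1$, set
\[
p_{k,j}=\frac1j\Big[K_j\big((k+1)w(j)\big)-2K_j\big(kw(j)\big)+K_j\big((k-1)w(j)\big)\Big]\ge0.
\]
Since $K_j(0)=K_j(w(j))=0$, summation gives
\begin{equation}\label{psums}
\sum_{k\ge1}p_{k,j}=\frac{M(j)w(j)}{j},\qquad \sum_{k=1}^{n-1}(n-k)p_{k,j}=\frac{K_j(nw(j))}{j}.
\end{equation}

Let $\Pb(\xi_k=j)=p_{k,j}$ for $j\ge j_0$, with the remaining mass at $0$. By \eqref{psums} this is a probability law, and $m=\sum_{j\ge j_0}M(j)w(j)<1$. Each $\xi_k$ is bounded, because $(k+1)w(j)\le1/Y(j)$ for large $j$. Let $\varepsilon$ be Bernoulli with mean $1-m$. Then $\mu=1$ and
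\begin{equation}\label{nuconstr}
\nu_n=n(1-m)\delta_1+\sum_{j\ge j_0}\frac{K_j(nw(j))}{j}\,\delta_j.
\end{equation}
As the target law is nondegenerate, $M(j)$ is eventually bounded away from zero. Hence $\sum_jjM(j)w(j)=\infty$, and $V=\infty$.

\emph{Step 2: the scales and the memory.} For large $n$, define $a=a_n$ and $x_n$ by
\[
nw(a)=1,\qquad nw(x_n)=Y(x_n).
\]
Both $\log a$ and $\log x_n$ are asymptotic to $H\log n$. Dividing the two equations therefore gives
\begin{equation}\label{scales}
a\sim x_nY(x_n)^H,\qquad x_n=o(a).
\end{equation}
If $k>n$ and $p_{k,j}>0$, then $nw(j)<Y(j)$, so $j>x_n$. For $H<1$ it follows that
\[
r(n+1)\le\sum_{j>x_n}M(j)w(j)\le Cx_n^{1-\beta}=n^{H-1+o(1)}.
\]
Thus (b$_H$) holds. For $H=1$ there is nothing to check.

\emph{Step 3: convergence of $G_{n,a}$.} The first term of \eqref{nuconstr} contributes mass at most $n/a^2\to0$.

The terms $K_j^\sharp(nw(j))$ vanish for $j>x_n$, so their contribution is supported in $[0,x_n/a]$, which shrinks to $\{0\}$. It is zero if $\sigma=0$. Otherwise, by Karamata's theorem \cite[Section 1.5.6]{BGT}, its mass is
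\[
\frac1{a^2}\sum_{j_0\le j\le x_n}j\gamma(j)\big(nw(j)-Y(j)\big)\sim\frac{x_n^2\gamma(x_n)Y(x_n)}{a^2}\Big(\frac1{2-\beta}-\frac12\Big)\longrightarrow\sigma^2.
\]
Here we used \eqref{scales} and $\frac1{2-\beta}-\frac12=\frac1{2(2H-1)}$. So these terms converge to $\sigma^2\delta_0$.

For the terms $K_j^\flat$, note that $nw(j)=(j/a)^{-\beta}(\log a/\log j)^2$. By convergence of Riemann sums, their contribution tends to $(x^2\wedge1)\kappa(x)dx/x$ vaguely on $(0,\infty)$. It remains to show that no mass escapes to $\infty$ or to $0$. For $j\ge a$ we have $K_j^\flat(nw(j))\le K(1)(j/a)^{-\beta}$, which excludes escape to $\infty$. For $j\le\sqrt a$, the bound $K_j^\flat(nw(j))\le nM(j)w(j)\le nj^{-\beta}$ gives
\[
\frac1{a^2}\sum_{j_0\le j\le\sqrt a}jK_j^\flat(nw(j))\le Ca^{-(2-\beta)/2}(\log a)^2\longrightarrow0.
\]
For $j>\sqrt a$ we have $nw(j)\le(j/(4a))^{-\beta}$. So, for $0<\eta<1$,
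\[
\frac1{a^2}\sum_{\sqrt a<j\le\eta a}jK_j^\flat(nw(j))\le2\int_0^\eta x\kappa(x/4)\,dx,
\]
and the right side tends to $0$ with $\eta$.

Therefore $G_{n,a_n}\to\sigma^2\delta_0+(x^2\wedge1)\nu(dx)$ weakly on $[0,\infty)$. By Theorem~\ref{thm:crit}(ii), after a shift of the centering, the limit is the prescribed law.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:short} and~\ref{cor:laws}]
For the tempered stable law, \eqref{classH} requires $K(y)=y^{\beta H}\exp(-y^{-H})$. If $\beta H<1$, this grows sublinearly and is not convex. If $\beta H=1$, then $K'(y)=(1+Hx)e^{-x}$ with $x=y^{-H}$. This decreases in $x$, so $K$ is convex. The classes increase with $H$ and the law is not stable, so Corollary~\ref{cor:laws}(i) follows.

The Gumbel law has Laplace transform $\Gamma(1+s)$. It is infinitely divisible with L\'evy measure $dx/(x(e^x-1))$ on $(0,\infty)$. For $H=1$ we get $K(y)=1/(e^{1/y}-1)$, and
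\[
K'(y)=\Big(\frac{x/2}{\sinh(x/2)}\Big)^2,\qquad x=1/y,
\]
which increases in $y$. For $H<1$ we get $K(y)\sim y^H$ at infinity, so $K$ is not convex. This proves (ii). A gamma law would require a bounded nonzero $K$, and the L\'evy measure of a Poisson law has no density. This proves (iii).

Finally, $\sup_nn^{3/2}\E[\xi_n]<\infty$ implies (b$_{1/2}$), and $\cC_{1/2}\subset\cS$. Given $\delta<\frac12$, choose $H\in(\frac12,1)$ with $H<1-\delta$, and apply (i) with $\beta=1/H$. This proves Corollary~\ref{cor:short}.
\end{proof}

\subsection{Proof of the classification for stationary processes}

Proposition~\ref{prop}(ii) controls the immigrants from before time $1$ only at suitable scales. Such scales always exist, and one sequence of them is enough to identify the limit. The selection below is an elementary version of the P\'olya peak device \cite[Section 2.5]{BGT}.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
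The i.i.d.\ examples above show that every law in $\cS$ occurs. Conversely, let $Z$ have a limit law of $(S_n^*)$. Again $V>0$. If $V<\infty$, then $Z$ is normal by Proposition~\ref{prop}(iii), Lemma~\ref{lem:cont} and convergence of types.

Let $V=\infty$. The function $aq(a)$ is continuous and positive. It tends to $0$ as $a\to\infty$ by dominated convergence, because $a((x/a)^2\wedge1)\le x$. Let $s_i$ maximize it over $[i,\infty)$, so that
\begin{equation}\label{peak}
xq(x)\le s_iq(s_i),\qquad x\ge s_i.
\end{equation}
The probability measures $G^{(i)}=G^*_{1,s_i}/q(s_i)$ satisfy
\[
G^{(i)}([M,\infty))\le\frac{q(Ms_i)}{q(s_i)}\le\frac1M,\qquad M\ge1.
\]
After passing to a subsequence, they converge weakly on $[0,\infty)$ to a probability measure $G$ with $G((M,\infty))\le1/M$ for $M\ge1$.

Fix an integer $d\ge1$, and put $n_i=\lfloor d/q(s_i)\rfloor$. Then $n_i\to\infty$ and $G^*_{n_i,s_i}\to dG$. By \eqref{peak}, Proposition~\ref{prop}(ii) and Lemma~\ref{lem:cont}, $W^*_{n_i,s_i}$ converges to the nondegenerate real variable $W_{dG}$. By convergence of types, $W_{dG}$ has the type of $Z$, for every $d$. But $W_{dG}$ is distributed as a sum of $d$ independent copies of $W_G$. Hence $Z$ is stable, with no negative jumps. The bound $G((M,\infty))\le1/M$ excludes every index below $1$.
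\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
Here $\pi((x,\infty))\sim\mu\theta x^{-\beta}/(p-1)$. So $V=\infty$, $q(a)$ is of exact order $a^{-\beta}$, and $G^*_{n,n^{1/\beta}}$ converges to the canonical measure of a $\beta$-stable law. Proposition~\ref{prop}(ii) and Lemma~\ref{lem:cont} give the claim for $S_n^*$.

We have $\sum_{t\le n}r(t)=O(n^{2+\tau-p}+\log n)$ and $1/\beta-(2+\tau-p)=(p-2)(1-1/\beta)$. So (i) follows from \eqref{compare} and Theorem~\ref{thm:crit}(ii).

For $p\le2$, take $a_n=n^{1+\tau-p/2}$ in
\[
\nu_n=nP_0+\mu\theta\sum_{k=1}^{n-1}(n-k)k^{-p}\,\delta_{\lceil k^\tau\rceil}.
\]
The first term is negligible, as $n/a_n^2\to0$. Since $2\tau-p>-1$, convergence of Riemann sums gives, for bounded continuous $f$,
\[
\int f\,dG_{n,a_n}\longrightarrow\mu\theta\int_0^1(1-s)s^{2\tau-p}f\big(s^\tau1_{\{p=2\}}\big)\,ds.
\]
For $p=2$ we have $\tau=1/\beta$, and the substitution $x=s^\tau$ gives (ii). For $p<2$ the limit is a positive multiple of $\delta_0$, and $1/\beta-(1+\tau-p/2)=(2-p)(1/\beta-1/2)>0$. This gives (iii).
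\end{proof}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:sandwich}
For every $c>1$ and $\eta\in(0,1)$, there are $J$ and $a_*$ such that \eqref{hbounds} and \eqref{sandwich} hold for all $n>2J$ and $a\ge a_*$.
\end{lemma}

\begin{proof}
Recall that $u=(1-m)/a$ and $L_k(s)\le\alpha_ks$. Induction in \eqref{hrec} gives $0\le h_j\le1/a$. Summing \eqref{hrec} gives $\sum_{j\le T}h_j\le nu+m\sum_{j\le T}h_j$ for every $T$, so $\sum_jh_j\le n/a$.

Put $\alpha_k^-=L_k'(c/a)$ for $k\ge0$. Then $\alpha_k^-\le L_k'\le\alpha_k$ on $[0,c/a]$. Define $y_j^-$ like $y_j$, with $\alpha_k^-$ in place of $\alpha_k$. It is nondecreasing in $j$, and for fixed $j$ it tends to $y_j$ as $a\to\infty$. Choose $J$ with $y_J>(1-\eta)/(1-m)$, and then $a_*$ such that
\begin{equation}\label{yminus}
y_j^-\ge\frac{1-\eta}{1-m},\qquad \alpha_0^-y_j^-\ge(1-\eta)\mu,\qquad j\ge J,\ a\ge a_*.
\end{equation}
By induction, $h_j\ge uy_j^-$ for $j\le n$. This completes the proof of \eqref{hbounds}.

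Let $D_j=ch_j(u)-h_j(cu)$. Concavity and induction give $0\le D_j\le ch_j$. For $k\ge0$,
\[
cL_k(h_j)-L_k(h_j(cu))=B_k(h_j)+L_k(ch_j)-L_k(ch_j-D_j),
\]
and hence
\begin{equation}\label{onestep}
B_k(h_j)+\alpha_k^-D_j\le cL_k(h_j)-L_k(h_j(cu))\le B_k(h_j)+\alpha_kD_j.
\end{equation}
With $e_j=\sum_{k=1}^{j-1}B_k(h_{j-k})$, \eqref{hrec} and \eqref{onestep} give
\[
e_j+\sum_{k=1}^{j-1}\alpha_k^-D_{j-k}\le D_j\le e_j+\sum_{k=1}^{j-1}\alpha_kD_{j-k}.
\]
The coefficients are nonnegative, so $D_j$ lies between the solutions of the two linear recursions. By \eqref{linear} and its analogue for $\alpha_k^-$,
\begin{equation}\label{Dsum}
\sum_{\substack{j,k\ge1\\ j+k\le T}}y^-_{T+1-j-k}B_k(h_j)\le\sum_{j=1}^TD_j\le\frac1{1-m}\sum_{\substack{j,k\ge1\\ j+k\le T}}B_k(h_j).
\end{equation}
Now sum \eqref{onestep} with $k=0$ over $j\le T$, where $T>J$, and insert \eqref{Dsum}. In the lower bound, keep only the terms with $j+k\le T-J$ and use \eqref{yminus}. This yields
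\[
(1-\eta)R_{T-J}\le\sum_{j=1}^T\big[cL_0(h_j(u))-L_0(h_j(cu))\big]\le R_T.
\]
By \eqref{product}, the middle term equals $\Lambda_{n,a}(c)$ for $T=n$, and tends to $\Lambda^*_{n,a}(c)$ as $T\to\infty$. Since $R_T\uparrow R_\infty$, \eqref{sandwich} follows.
\end{proof}

The next lemma is a form of the continuity theorem for Laplace transforms.

\begin{lemma}\label{lem:cont}
Let $G$ be a finite measure on $[0,\infty]$, and let $\lambda=G(\{\infty\})$. Let $W^0$ be infinitely divisible with canonical measure $G|_{[0,\infty)}$, translated so that $\E[e^{-W^0}]=1$. Independently of $W^0$, let $W_G=W^0-\lambda$ with probability $e^{-\lambda}$, and $W_G=\infty$ otherwise. Then $W_G$ is constant only if $G=0$, and
\begin{equation}\label{WG}
\log\E[e^{-cW_G}]=\int\tilde g_c\,dG,\qquad c>1.
\end{equation}
If real variables $W_n$ satisfy $\log\E[e^{-cW_n}]\to\int\tilde g_c\,dG$ for all $c>1$, then $W_n\to W_G$ in distribution on $(-\infty,\infty]$.
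\end{lemma}

\begin{proof}
The first claim is clear from the construction. As there are no negative jumps, \cite[Theorem 25.17]{Sato} gives, for some $b\in\mathbb R$ and all $c\ge0$,
\[
\log\E[e^{-cW^0}]=bc+\tfrac12\sigma^2c^2+\int\big(e^{-cy}-1+cy1_{\{y\le1\}}\big)\nu(dy).
\]
Subtracting $c$ times the value at $1$, which is zero, gives $\int_{[0,\infty)}\tilde g_c\,dG$. Passing from $W^0$ to $W_G$ adds $(c-1)\lambda$. This proves \eqref{WG}.

For each $c>1$, the moments $\E[e^{-cW_n}]$ are eventually bounded. So the variables $e^{-W_n}$ are tight on $[0,\infty)$, and by uniform integrability any subsequential limit $U$ satisfies $\E[U^c]=\E[e^{-cW_G}]$ for all $c>1$. A finite measure on $\mathbb R$ is determined by its two-sided Laplace transform on an open interval where the transform is finite. Hence the laws of $U$ and $e^{-W_G}$ agree on $(0,\infty)$, and so also at $0$.
\end{proof}

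\begin{lemma}\label{lem:convex}
Let $\nu$ be a L\'evy measure on $(0,\infty)$. Suppose that $\Phi_f(t)=\int f(t^Hx)\nu(dx)$ satisfies \eqref{threepoint} for every continuous $f\ge0$ with compact support in $(0,\infty)$. Then $\nu$ has the form \eqref{classH}.
\end{lemma}

\begin{proof}
Inequality \eqref{threepoint} says that $\Phi_f$ lies on or below each of its chords at the geometric mean of the endpoints. As $\Phi_f$ is continuous, it is convex. It is nonnegative with $\Phi_f(0+)=0$, and hence nondecreasing.

Let $\tilde\nu$ be the image of $\nu$ under $x\mapsto x^{-1/H}$. Choose continuous $\chi_i\ge0$ with $\int\chi_i(s)ds/s=1$ and supports shrinking to $\{1\}$, and let $f_i(x)=\chi_i(x^{1/H})$. Then $\Phi_{f_i}(t)=\int\chi_i(t/y)\tilde\nu(dy)$, so $\Phi_{f_i}(t)dt/t\to\tilde\nu$ vaguely on $(0,\infty)$. Monotonicity gives
\[
\Phi_{f_i}(t)\log2\le\int_t^{2t}\Phi_{f_i}(s)\,\frac{ds}{s},
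\]
so these convex functions are locally uniformly bounded. A subsequence converges locally uniformly to a nondecreasing convex function $\tilde K$, and $\tilde\nu(dy)=\tilde K(y)dy/y$. Since $\tilde\nu((0,1])=\nu([1,\infty))<\infty$, we have $\tilde K(0+)=0$. Changing variables gives \eqref{classH} with $K=\tilde K/H$.
\end{proof}

\end{document}
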